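# Improving the Worst-Case ε⁻² Sample Bound for Influence Maximization with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable algorithms for influence maximization (IM) choose their seeds from a sample of reverse reachable (RR) sets. For ratio $1-1/e-\epsilon$ on $n$ nodes, their worst-case sample bound is $\tilde O(n/\epsilon^2)$. We show that polynomial-time algorithms need fewer samples.

First, $O(n\epsilon^{-1}\log(n/\epsilon))$ RR sets suffice under every triggering model and every matroid on the nodes. Second, consider the independent cascade model on a network whose cascades end within $\ell$ steps with high probability, with each RR set stored in search order. Under a cardinality constraint, $O(n\ell^5\log^5 n)$ RR sets give ratio $1-1/e$, with no error term. This is optimal up to polylogarithmic factors when $\ell$ is polylogarithmic. Under a general matroid, a further $\tilde O(n\ell^2/\sqrt\epsilon)$ RR sets give ratio $1-1/e-\epsilon$.

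All ratios hold in expectation. The results improve the number of samples, and we claim no improvement in running time.

## 1 Introduction

IM asks for a set of seeds that starts the largest expected cascade in a network [14]. Its standard solution samples RR sets and selects seeds that intersect many of them [2]. Much later work aims to reduce the size of this sample [22, 23]. Huang et al. [11] extend the approach to a general matroid, which models applications with several seed sets. For constant failure probability, their algorithm RAMP obtains ratio $1-1/e-\epsilon$ from

$$O\!\left(\frac{n\ln|\mathcal B|}{\epsilon^2\,\mathrm{OPT}}\right)$$

RR sets, where $\mathcal B$ is the collection of bases. For rank $r$, this bound reaches $n\epsilon^{-2}\ln(n/r)$ when OPT is comparable to $r$. Matroid constraints often produce such large ranks.

**Example 1 (Several campaigns).** A platform runs $T$ equally valued campaigns, each with its own edge probabilities, and lets each user seed one campaign. This is IM on a disjoint union of $T$ graphs under a partition matroid. The rank is the number of users, and $\mathrm{OPT}\le Tr$. ∎

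The factor $\epsilon^{-2}$ is the cost of estimating the spread of every base. Selection need not pay this cost: exhaustive search on a sample of constant accuracy already beats $1-1/e$. A polynomial-time algorithm has no such room, because beating $1-1/e$ by a constant is NP-hard [8]. The usual analysis therefore subtracts the whole sampling error from the ratio. We ask whether this loss can be avoided in polynomial time.

We make the following contributions. The ratios are in expectation.

- We propose CSelect, which reduces the worst-case dependence from $\epsilon^{-2}$ to $\epsilon^{-1}$, up to a logarithm, for every triggering model and every matroid on the nodes (§4).
- We propose AnchorSelect for independent cascade (IC) networks of depth $\ell$. It removes $\epsilon$ under a cardinality constraint and reduces the dependence to $\epsilon^{-1/2}$ under a general matroid (§5).

| Model | Constraint | Ratio | Earlier worst-case bound | This paper |
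|---|---|---|---|---|
| Triggering | Matroid | $1-1/e-\epsilon$ | $\tilde O(n/\epsilon^2)$ | $\tilde O(n/\epsilon)$ |
| IC, depth $\ell$ | Matroid | $1-1/e-\epsilon$ | $\tilde O(n/\epsilon^2)$ | $\tilde O(n\ell^5+n\ell^2/\sqrt\epsilon)$ |
| IC, depth $\ell$ | $r$ seeds | $1-1/e$ | $\tilde O(nr^2)$ | $\tilde O(n\ell^5)$ |

The earlier bound in the last row comes from running greedy with $\epsilon=\Theta(1/r)$.

For polylogarithmic $\ell$, the last row is nearly best possible in both respects. The hard instances of [8] have depth one. Also, $\Omega(n)$ RR sets are necessary. To see this, take $r=1$ and hide a star with nine leaves at random among isolated nodes. A sample of $n/100$ RR sets misses all the leaves with probability at least $0.9$.

## 2 Preliminaries

### 2.1 Terminology and Notations

**Matroids.** The matroid $(U,\mathcal I)$ has $n$ elements and rank $r\ge1$, and is given by an independence oracle. Its base polytope is $P$. We write $x(R)=\sum_{i\in R}x_i$.

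**Notations.** Let $\beta=1-1/e$ and $t_+=\max\{t,0\}$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The algorithms use one sufficiently large constant $C_0$, on which $c$ and $C$ do not depend.

For a function $g$ of an RR set and a collection $\mathcal R$ of independent RR sets, put

$$\langle g\rangle=n\,\mathbb E\,g(R),\qquad \langle g\rangle_{\mathcal R}=\frac{n}{|\mathcal R|}\sum_{R\in\mathcal R}g(R).$$

An event inside the brackets stands for its indicator, and we call the result its *mass*. When $x,x^\circ\in P$ are clear from the context, we abbreviate

$$z=x(R),\qquad z^\circ=x^\circ(R),\qquad \Delta=e^{-z}-e^{-z^\circ}.$$

### 2.2 Problem Formulation

In a triggering model, each node independently draws a set of live incoming edges. In IC, all edges are live independently. The RR set of a node consists of the nodes that reach it along live edges, including itself.

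**Definition 1 (Rooted instance).** A rooted instance consists of a matroid and a random set $R\subseteq U$ containing a distinguished element, its *root*, that is uniform on $U$. The goal is to maximize $\sigma(S)=\langle S\cap R\ne\emptyset\rangle$ over $S\in\mathcal I$. The algorithm receives the matroid and independent copies of $R$.

IM with a matroid on the nodes is a rooted instance, and $\sigma$ is its spread [2]. Up to scaling, so are multi-round IM and equal-revenue maximization as formulated in [11], with $U=V\times[T]$.

We fix an optimal base $S^*$ and write $z^*=|S^*\cap R|$ and $\mathrm{OPT}=\sigma(S^*)$. Since the root lies in $R$, we have $r\le\mathrm{OPT}\le n$.

A reverse breadth-first search splits an RR set into *layers*. The layer $L_0$ holds the root. With $Q_j=L_0\cup\dots\cup L_j$, the layer $L_{j+1}$ holds the nodes outside $Q_j$ that have a live edge into $L_j$.

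**Definition 2 (Depth).** For $1\le\ell\le n$, a network has depth $\ell$ if $\Pr[L_{\ell+1}\neq\emptyset]\le n^{-3}$ for a uniform root.

The network may contain cycles, and diffusion is not truncated. It suffices that each single-seed cascade lasts more than $\ell$ steps with probability at most $n^{-4}$.

### 2.3 Tools

Let $F(x)=\langle1-\prod_{i\in R}(1-x_i)\rangle$ be the multilinear extension of $\sigma$. Besides Chernoff bounds, we use four known results.

- **Rounding [4, 6].** Given $x\in P$, one can sample in polynomial time, without access to $\sigma$, a base $S$ with $\mathbb E\sigma(S)\ge F(x)$. In particular, $F(x)\le\mathrm{OPT}$.
- **Concave maximization [9].** An efficiently computable concave function with a polynomial Lipschitz constant can be maximized over $P$ within inverse-polynomial error in polynomial time.
- **Harris's inequality [10].** Increasing events of independent bits are positively correlated.
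- **Submodular concentration [3, 24].** Let $g\ge0$ be monotone and submodular with marginal gains at most $b$. If $L$ contains its elements independently, then $\mathbb E e^{tg(L)/b}\le\exp((e^t-1)\mathbb Eg(L)/b)$ for $t\ge0$.

## 3 Related Work

IMM [23], OPIM-C [22] and RAMP [11] have sample bounds proportional to $\epsilon^{-2}$. Seddighin [20] and Zhang [25] recently obtained nearly linear running time for every cardinality budget by making reverse searches cheaper. Zhang's sample bound retains the usual form. Kehne [13] shows that $\epsilon^{-2}$ dependence is necessary for coming within additive $\epsilon$ of the optimal coverage. That benchmark is stronger than $1-1/e$.

Sadeh et al. [19] and Spaeh et al. [21] parameterize by the number of diffusion steps. They count simulations of the whole graph, and their bounds also contain $\epsilon^{-2}$. One step of Lemma 5 adapts the layer-by-layer exponential moment argument of [21].

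Concave relaxations of coverage appear in [1, 7], and Karimi et al. [12] optimize one from samples. Our statistical argument combines Maurey's sparsification [18], the use of curvature to obtain fast rates [16, 17], and an exponential inequality from [5]. Inequality (12) is a depth-dependent, directed relative of the gluing inequalities proposed by Kozma and Nitzan [15].

## 4 Element Selection

### 4.1 Overview

**Limitations of existing solutions.** A fractional solution can spread its weight over many elements that happened to appear often in the sample. Curvature alone does not prevent this, since the solution has $n$ free coordinates.

**Our proposal.** We maximize a concave function that deliberately undervalues lightly covered RR sets. Each element belongs to the RR sets rooted at it, and only $O(\mathrm{OPT})$ roots can be well covered. Weight on any other element is therefore undervalued. The difference pays for the sampling error that this weight causes.

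Define

$$f(z)=1-e^{-z},\qquad \gamma(z)=\tfrac1{12}f(z)(e^{-z}-e^{-1})^2,\qquad \psi=f-\gamma,\qquad \varphi=f-2\gamma .$$

Then $F(x)\ge\langle f(z)\rangle$. For $\chi\in\{\varphi,\psi\}$ and $z\ge0$,

$$\chi(0)=0,\quad \chi(1)=\beta,\quad \chi'(z)\le1,\quad \chi'(z),\,-\chi''(z)\in[\tfrac12e^{-z},\,2e^{-z}].\tag{1}$$

Indeed, put $t=e^{-z}$. With coefficients rounded to three decimals, $\varphi'/t=0.855+0.579t-0.5t^2$ and $-\varphi''/t=0.855+1.157t-1.5t^2$. The function $\psi$ is the average of $f$ and $\varphi$. The definition of $\gamma$ also gives

$$\gamma(z)\ge cz\ \text{ for } z\le\tfrac12,\qquad \gamma(z)\ge c\ \text{ for } z\ge2,\qquad f\le C(\gamma+f^2).\tag{2}$$

**Algorithm 1: CSelect$(\epsilon)$**

1. Set $u=\lceil C_0/\epsilon\rceil$ and $s=\lceil C_0u\ln(un/r)\rceil$.
2. Draw a collection $\mathcal R$ of $sn$ RR sets.
3. Find $x\in P$ that maximizes $\langle\varphi(z)\rangle_{\mathcal R}$ within $1/u$.
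4. Round $x$ to a base $S$ as in §2.3 and return it.

### 4.2 From the Sample to the Spread

All lemmas are proved in Appendix A. The first says that a maximizer beats each competitor by a margin.

**Lemma 1.** Suppose that $J(x)-\frac14\langle f(z)\rangle_{\mathcal R}$ is concave on $P$ and that $x$ maximizes $J$ within $\xi$. Then $J(x)-J(x^\circ)\ge\langle\Delta^2\rangle_{\mathcal R}/16-2\xi$ for every $x^\circ\in P$.

We control overfitting through short random descriptions of $x$. They are used only in the analysis.

A *code* is a finite family of real functions $Z$ of an RR set, with lengths satisfying $\sum_Ze^{-\mathrm{len}(Z)}\le1$. A *$u$-encoding* of $x$ is a random member $Z$ with the following property. For every $R$, the error $Z(R)-z$ is a sum of independent centered variables of absolute value at most $1/u$, and its variance $v(R)$ is at most $(z+3)/u$.

**Lemma 2.** Fix a code, $x^\circ\in P$ and $\chi\in\{\varphi,\psi\}$. Then draw $\mathcal R$ with $|\mathcal R|=sn$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C/s$ such that every $x\in P$ and every $u$-encoding of it with $u\ge8$ satisfy

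$$\langle\chi(z)-\chi(z^\circ)\rangle\ \ge\ \Big\langle\chi(z)-\chi(z^\circ)-\frac{\Delta^2}{64}-Cv\,e^{-z/2}\Big\rangle_{\mathcal R}-\frac{C\,\mathbb E_Z\mathrm{len}(Z)}{s}-\Xi-ne^{-u/12}.$$

The last term can be omitted if $Z\ge0$.

The *plain encoding* rounds each $x_i$ independently and without bias to a neighboring multiple $x_i'$ of $1/u$. It sets $Z(R)=x'(R)$, so $v\le z/u$. We give $x'$ the length $r+|\mathrm{supp}\,x'|\ln(un/r)$. These lengths are valid because $e^{-r}(1+r/n)^n\le1$. The expected length is

$$\Lambda(x)=r+\ln(un/r)\sum_i\min\{1,ux_i\}.$$

**Lemma 3.** Fix $x^\circ\in P$ and an integer $u\ge C_0$, and let $|\mathcal R|=sn$. Suppose that $x\in P$ and $\xi\ge0$, which may depend on $\mathcal R$, satisfy $\langle\varphi(z)-\varphi(z^\circ)\rangle_{\mathcal R}\ge\langle\Delta^2\rangle_{\mathcal R}/16-\xi$. Then

$$\mathbb E\langle\varphi(z)\rangle\ge\langle\varphi(z^\circ)\rangle-C\,\mathbb E\big[\xi+\mathrm{OPT}/u+\Lambda(x)/s\big].$$

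The next lemma uses the roots. Define the *surplus* $\Gamma(x)=F(x)-\langle\psi(z)\rangle$ and the *regret* $\mathrm{Reg}(x)=\max_{x^\circ\in P}\langle\varphi(z^\circ)-\varphi(z)\rangle$.

**Lemma 4.** Every $x\in P$ satisfies the following.

- (a) $\sum_i\min\{1,ux_i\}\le3\,\mathrm{OPT}+Cu\langle\gamma(z)\rangle$.
- (b) $\Gamma(x)\ge cr^2/\mathrm{OPT}$.
- (c) If the matroid is uniform and $\mathrm{Reg}(x)\le c_0\mathrm{OPT}$, then $\Gamma(x)\ge cr$. Here $c_0>0$ is an absolute constant.

### 4.3 Putting It Together

**Theorem 1.** For every rooted instance and $0<\epsilon\le1/2$, CSelect draws $O\big(\frac n\epsilon\ln\frac{n}{\epsilon r}\big)$ RR sets, runs in time polynomial in $n$ and $1/\epsilon$, and returns a base $S$ with

$$\mathbb E\sigma(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

*Proof.* By (1), Lemma 1 applies to $J=\langle\varphi(z)\rangle_{\mathcal R}$, and $\langle\varphi(z^*)\rangle\ge\beta\,\mathrm{OPT}$. Lemma 4(a) and the choice of $s$ give

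$$\Lambda(x)/s\le C\,\mathrm{OPT}/u+(C/C_0)\langle\gamma(z)\rangle.$$

For large $C_0$, Lemma 3 with $x^\circ=\mathbf 1_{S^*}$ therefore gives

$$\mathbb E\langle\varphi(z)\rangle\ge(\beta-\epsilon)\mathrm{OPT}-2\,\mathbb E\langle\gamma(z)\rangle.$$

Finally, $\mathbb E\sigma(S)\ge\mathbb EF(x)\ge\mathbb E\langle\varphi(z)+2\gamma(z)\rangle$. ∎

## 5 RR Set Generation Scheme

This section considers IC on a network of known depth $\ell$, with a matroid on the nodes. Each RR set is listed layer by layer, as the reverse search produces it.

### 5.1 AnchorSelect

**Main idea.** The ratio $\beta$ is tight only when $S^*$ rarely hits an RR set twice. Under IC, this forces a rigid structure. Group the RR sets by the first well-covered node that the search meets. We show that nearly all sets in a group contain the *same* element of $S^*$.

We can therefore reward a solution for covering intersections of sets in the same group, at little cost to $S^*$. A solution that earns this reward is nearly constant on each group, so it has a short encoding. Since $S^*$ is unknown, we proceed in rounds and form the groups from the previous round's solution.

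**Detailed implementation.** Set

$$\alpha=\frac1{320(\ell+2)\ln n},\qquad K=\frac{40(\ell+1)}{\alpha},\qquad \lambda=\frac1{C_0K},\qquad u=\Big\lceil\frac{C_0}{\lambda}\Big\rceil .$$

Choose an integer

$$s\ge\frac{C_0\,u\ln(nu)}{\alpha\lambda},\qquad\text{and put}\qquad \eta=\frac{u\ln(nu)}{s}.\tag{3}$$

A round starts from a *guide* $y\in P$. An RR set is *hot* if $y(R)\ge1/2$, and *cold* otherwise. Given a node set $W$, the *anchor* of $R$ is its first node in $W$, if it has one. Define

$$f_a=\mathbb E[f(y(R))\mid\text{root}=a],\qquad w_a=\langle R\text{ is hot with anchor }a\rangle.$$

We call sets $W'\subseteq W$ *valid* if

$$\{f_a\ge2\alpha\}\subseteq W\subseteq\{f_a\ge\alpha\},\qquad \{w_a\ge\alpha/2\}\subseteq W'\subseteq\{w_a\ge\alpha/4\}.$$

For $a\in W'$, *group $a$* consists of the hot sets with anchor $a$.

Given $\mathcal R=\mathcal R_1\cup\mathcal R_2$, let $\mathcal R_{i,a}$ be the part of $\mathcal R_i$ in group $a$, and put $\hat w_a=\langle\text{group }a\rangle_{\mathcal R}$. Let $\operatorname{avg}_a$ denote the average over $(R,R')\in\mathcal R_{1,a}\times\mathcal R_{2,a}$, with an empty average equal to zero. With $\tau(z)=(f(z)-\beta)_+$, define

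$$\mathrm{Pen}(x)=\langle\tau(z)\rangle_{\mathcal R}+\sum_{a\in W'}\hat w_a\operatorname{avg}_a\big(1-x(R\cap R')\big)_+,$$

$$J(x)=\langle\varphi(z)\rangle_{\mathcal R}-\lambda\,\mathrm{Pen}(x).$$

By (1) and $\lambda\le1/4$, the function $\varphi-\lambda\tau-f/4$ is concave on both sides of $1$, and its slope drops at $1$. Hence $J$ is concave and Lemma 1 applies to it.

**Algorithm 2: AnchorSelect$(\ell,s)$**

1. Let $x^{(0)}$ be the indicator of any base, and set $m=\lceil3\log_2n\rceil$.
2. For $j=1,\dots,m$, with guide $y=x^{(j-1)}$:
   - Draw $sn$ RR sets and estimate each $f_a=\langle f(y(R))\mathbf 1[\text{root}=a]\rangle$. Let $W$ contain the nodes with estimate at least $3\alpha/2$.
   - Draw $sn$ RR sets and estimate each $w_a$. Let $W'$ contain the nodes with estimate at least $3\alpha/8$.
   - Draw $\mathcal R_1$ and $\mathcal R_2$, each of size $sn$. Let $x^{(j)}$ maximize $J$ over $P$ within $n^{-2}$.
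3. Choose $j\in[m]$ with probability proportional to $2^j$. Round $x^{(j)}$ to a base $S$ and return it.

### 5.2 Analysis of One Round

Define the mass of double hits and the *mismatch* of a guide by

$$D=\langle z^*\ge2\rangle,\qquad M(y)=\big\langle f(y(R))\mathbf 1[z^*=0]\big\rangle+\big\langle z^*\ge1,\ y(R)<\tfrac12\big\rangle.$$

Given a map $\mathrm{label}:W\to S^*$, call an RR set *irregular* in either of two cases:

- it belongs to a group $a$ and does not contain $\mathrm{label}(a)$;
- it belongs to no group and intersects $S^*$.

The following lemma is the only place where independent edges and depth are used.

**Lemma 5.** In an IC network of depth $\ell$, for every guide $y$ and all valid $W,W'$, there is a labeling with

$$\langle\text{irregular}\rangle\le K\,(M(y)+D)+2n^{-2}.$$

Double hits raise $\langle\varphi(z^*)\rangle$ above $\beta\,\mathrm{OPT}$, which pays for $D$. The mismatch of a guide is paid for by the margin from the round that produced it.

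**Lemma 6.** There is an absolute constant $c_1>0$ such that, in an IC network of depth $\ell$, a round with guide $y$ returns $x$ with

$$\mathbb E\langle\psi(z)\rangle\ge\beta\,\mathrm{OPT}+2c_1\mathbb EM(x)-c_1M(y)-C(\eta r+n^{-2}).$$

Moreover, $\mathbb E\,\mathrm{Reg}(x)\le c_0\mathrm{OPT}/2$.

### 5.3 Sample Complexity Analysis

**Theorem 2.** Consider an IC network with $n\ge2$ nodes and known depth $\ell$, whose RR sets are listed in breadth-first order.

- (a) Under any cardinality constraint, a polynomial-time algorithm draws $O(n\ell^5\ln^5n)$ RR sets and returns a feasible $S$ with $\mathbb E\sigma(S)\ge(1-1/e)\,\mathrm{OPT}$.
- (b) Under any matroid on the nodes and for $0<\epsilon\le1/2$, an algorithm running in time polynomial in $n$ and $1/\epsilon$ draws $O(n\ell^5\ln^5n+n\ell^2\epsilon^{-1/2}\ln^3n)$ RR sets and returns a base $S$ with $\mathbb E\sigma(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$.

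*Proof.* If $n$ is below an absolute constant, exhaustive search on a constant number of RR sets suffices. Otherwise run AnchorSelect, and let $x$ be the point that it rounds.

Put $M_j=\mathbb EM(x^{(j)})\in[0,n]$. The mismatch terms of Lemma 6 telescope:

$$\sum_{j=1}^m2^j(2M_j-M_{j-1})=2^{m+1}M_m-2M_0\ge-2n.$$

Since $2^m\ge n^3$, we obtain

$$\mathbb E\sigma(S)\ge\mathbb EF(x)\ge\beta\,\mathrm{OPT}+\mathbb E\Gamma(x)-C(\eta r+n^{-2}).\tag{4}$$

For (a), take the smallest $s$ allowed by (3). Then $s=O(\ell^5\ln^4n)$ and $\eta\le1/C_0$. By Lemma 6 and Markov's inequality, $\mathrm{Reg}(x)\le c_0\mathrm{OPT}$ with probability at least $1/2$. Since $\Gamma\ge0$, Lemma 4(c) gives $\mathbb E\Gamma(x)\ge cr/2$. This exceeds the error in (4).

For (b), also require $s\ge C_0u\ln(nu)/\sqrt\epsilon$, so that $\eta\le\sqrt\epsilon/C_0$. Lemma 4(b) gives $\Gamma(x)\ge cr^2/\mathrm{OPT}\ge c/n$. Half of this surplus absorbs $Cn^{-2}$. For the other half,

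$$\frac{cr^2}{2\,\mathrm{OPT}}+\epsilon\,\mathrm{OPT}\ge r\sqrt{2c\epsilon}\ge C\eta r.$$

In both cases the algorithm draws $4msn$ RR sets. ∎

## 6 Conclusions

Polynomial-time seed selection needs asymptotically fewer RR sets than the standard worst-case bound prescribes. Roots reduce the dependence on $\epsilon$ for every matroid. On IC networks of small depth, independence removes it entirely under a cardinality constraint.

Our constants are large, our guarantees hold in expectation, and we have not evaluated the algorithms experimentally. RAMP's instance-dependent bound remains smaller when OPT is large enough relative to $r$. We leave open whether Theorem 2(a) extends to all matroids, and whether its dependence on depth can be removed.

## References

[1] A. Ageev, M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

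[2] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[3] S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. *Random Struct. Algorithms*, 2000.

[4] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[5] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[7] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. *STOC*, 2011.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

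[10] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[11] Y. Huang, S. Zhang, L. Lakshmanan, W. Lin, X. Xiao, B. Tang. Efficient and effective algorithms for a family of influence maximization problems with a matroid constraint. arXiv:2410.16603.

[12] M. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: The case of coverage functions. *NeurIPS*, 2017.

[13] G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446.

[14] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[15] G. Kozma, S. Nitzan. A reduction of the θ(p_c)=0 problem to a conjectured inequality. Preprint, 2024.

[16] W. Lee, P. Bartlett, R. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory*, 1996.

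[17] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[19] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301.

[20] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

[21] F. Spaeh, T. Haris, A. Ene, H. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.

[22] J. Tang, X. Tang, X. Xiao, J. Yuan. Online processing algorithms for influence maximization. *SIGMOD*, 2018.

[23] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: A martingale approach. *SIGMOD*, 2015.

[24] J. Vondrák. A note on concentration of submodular functions. Preprint, 2010.

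[25] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

## A Proofs

### A.1 Proofs for Results in Section 4

**Proof of Lemma 1.** We have

$$f\Big(\frac{z+z^\circ}2\Big)-\frac{f(z)+f(z^\circ)}2=\frac12\big(e^{-z/2}-e^{-z^\circ/2}\big)^2\ge\frac{\Delta^2}8 .$$

Therefore

$$J(x)+\xi\ge J\Big(\frac{x+x^\circ}2\Big)\ge\frac{J(x)+J(x^\circ)}2+\frac{\langle\Delta^2\rangle_{\mathcal R}}{32}.\qquad∎$$

**Proof of Lemma 2.** Let $\mu=1/512$, and attach a fixed bounded function $g_Z\ge-2$ to each codeword. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, the sum

$$\Sigma=\sum_Z\exp\Big(s\mu\big(\langle g_Z-\mu g_Z^2\rangle_{\mathcal R}-\langle g_Z\rangle\big)-\mathrm{len}(Z)\Big)$$

has expectation at most $1$. Put $\Xi=\ln(1+\Sigma)/(\mu s)$. Then $\mathbb E\Xi\le C/s$, and every codeword satisfies

$$\langle g_Z\rangle\ge\langle g_Z-\mu g_Z^2\rangle_{\mathcal R}-\frac{\mathrm{len}(Z)}{\mu s}-\Xi.\tag{5}$$

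Extend $\chi$ to negative arguments by its tangent at $0$. Take $g_Z=\chi(\max\{Z,-1\})-\chi(z^\circ)$. We average (5) over the encoding.

Fix $R$ and write $\zeta=Z(R)-z$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\mathbb Ee^{t\zeta}\le e^{t^2v}\qquad\text{for }|t|\le u.\tag{6}$$

Since $t^2e^{|t|}\le C(\cosh2t-1)$ and $4v\le(z+3)/2$, we get

$$\mathbb E\zeta^2e^{|\zeta|}\le C(e^{4v}-1)\le Cve^{z/2}.$$

By (1), both $|\chi''|$ and $(\chi')^2$ are at most $2e^{-z+|\zeta|}$ between $z$ and $Z$. Taylor's theorem now gives

$$\chi(z)-\mathbb E\chi(Z)\le Cve^{-z/2},\qquad \mathbb E(\chi(Z)-\chi(z))^2\le Cve^{-z/2}.$$

Clipping $Z$ at $-1$ preserves both bounds. Also, $|\chi(z)-\chi(z^\circ)|\le2|\Delta|$ by (1). Hence

$$\mathbb E_Z[g_Z-\mu g_Z^2]\ge\chi(z)-\chi(z^\circ)-\Delta^2/64-Cve^{-z/2}.\tag{7}$$

In the other direction, Jensen's inequality gives

$$\mathbb E_Zg_Z\le\chi(z)-\chi(z^\circ)+\mathbb E(-1-Z)_+.\tag{8}$$

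The last term vanishes if $Z\ge0$. Otherwise, (6) with $t=-u/6$ bounds it by

$$\exp\Big(-\frac{u(1+z)}6+\frac{u(z+3)}{36}\Big)\le e^{-u/12}.$$

Substituting (7) and (8) into the average of (5) proves the lemma. ∎

**Proof of Lemma 3.** Use the plain encoding, for which $ve^{-z/2}\le C\varphi(z)/u$. Write $G=\langle\varphi(z)-\varphi(z^\circ)\rangle_{\mathcal R}$. Lemma 2 gives

$$\langle\varphi(z)-\varphi(z^\circ)\rangle\ge\Big(1-\frac Cu\Big)G-\frac{\langle\Delta^2\rangle_{\mathcal R}}{64}-\frac Cu\langle\varphi(z^\circ)\rangle_{\mathcal R}-\frac{C\Lambda(x)}s-\Xi.$$

As $C/u\le1/2$, the hypothesis shows that the first two terms sum to at least $-\xi$. Take expectations and use $\langle\varphi(z^\circ)\rangle\le F(x^\circ)\le\mathrm{OPT}$ and $\Lambda(x)\ge1$. ∎

**Proof of Lemma 4.** Let $\pi_i=\Pr[z\ge1/2\mid\text{root}=i]$. We have $f(1/2)>1/3$, and $x_i\le z$ when $i$ is the root. Together with (2), these give

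$$\sum_i\pi_i\le3F(x)\le3\,\mathrm{OPT},\qquad \sum_ix_i(1-\pi_i)\le C\langle\gamma(z)\rangle\le C\,\Gamma(x).\tag{9}$$

*(a)* Sum the inequality $\min\{1,ux_i\}\le\pi_i+ux_i(1-\pi_i)$ over $i$.

*(b)* Let $\nu=\sum_{i\in R}x_i^2$, so that $\nu\le z$. Since $1-t\le e^{-t-t^2/2}$ on $[0,1]$, the integrand $G(R)$ of $\Gamma(x)=\langle G\rangle$ satisfies

$$G(R)\ge\gamma(z)+e^{-z}(1-e^{-\nu/2})\ge\begin{cases}c\nu&\text{if }z\le2,\\ c&\text{if }z>2.\end{cases}\tag{10}$$

In particular, $\Gamma(x)\ge c\sum_ix_i^2$.

If $\sum_ix_i(1-\pi_i)\ge r/2$, then (9) gives $\Gamma(x)\ge cr\ge cr^2/\mathrm{OPT}$. Otherwise $\sum_ix_i\pi_i\ge r/2$. Cauchy–Schwarz and (9) then give $\sum_ix_i^2\ge r^2/(12\,\mathrm{OPT})$.

*(c)* Suppose that $\Gamma(x)<\delta r$, where $\delta$ is a sufficiently small absolute constant. Let $H=\{i:x_i\ge r/(12\,\mathrm{OPT})\}$. By (9),

$$x(U\setminus H)\le C\delta r+r/4\le r/2.$$

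Obtain $\tilde x$ by halving the coordinates in $H$ and then adding $(1-x_i)/4$ to each coordinate $i\in S^*$. Then $\tilde x\in[0,1]^U$ and $\tilde x(U)\le r$. Since the matroid is uniform, a point of $P$ dominates $\tilde x$.

By (1), halving decreases $\varphi(z)$ by at most $e^{-z/2}x(R\cap H)$. This is at most $12\nu\,\mathrm{OPT}/r$, and also at most $1$. By (10), the total loss is at most $C\,\Gamma(x)\mathrm{OPT}/r\le C\delta\,\mathrm{OPT}$.

Next consider a set with $z^*\ge1$, $z\le2$ and $\nu\le1/4$. The addition raises its weight by at least $1/8$, so it raises $\varphi$ by at least $c$. By (10), these sets have mass at least $\mathrm{OPT}-C\,\Gamma(x)$.

Thus $\mathrm{Reg}(x)\ge(c-C\delta)\mathrm{OPT}$. For small $\delta$ and $c_0$, this exceeds $c_0\mathrm{OPT}$. ∎

### A.2 Proofs for Results in Section 5

**Proof of Lemma 5.** Let $\mathcal F_j$ reveal the root and all edges with head in $Q_{j-1}$, where $Q_{-1}=\emptyset$. It determines $L_0,\dots,L_j$. Given $\mathcal F_j$, the other edges remain independent, and nodes join $L_{j+1}$ independently. Define

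$$q_j(S)=\Pr[S\cap R\ne\emptyset\mid\mathcal F_j],\qquad P_a(S)=\Pr[S\cap R\ne\emptyset\mid\text{root}=a],$$

$$X_j=\mathbb E[f(y(R))\mid\mathcal F_j],\qquad Y_j=q_j(S^*).$$

*Step 1: Splicing.* Let $\omega$ denote the root and the live-edge graph. Let $\omega'$ be an independent live-edge graph. Take the edges revealed by $\mathcal F_j$ from $\omega$ and all other edges from $\omega'$, and call the resulting RR set $R^{(j)}$.

Given $\omega$, this set has the law of $R$ given $\mathcal F_j$. It consists of $Q_j$ and the nodes with an $\omega'$-path to $L_j$ that avoids $Q_{j-1}$.

Let $a\in Q_t$, and let $R'_a$ be its RR set in $\omega'$. For each $b\in R'_a$, fix an $\omega'$-path from $b$ to $a$, by a rule that looks only at edges inside $R'_a$. Put $b$ in $V_j$ if the first node of this path in $Q_t$ lies in $L_j$. Then

$$R'_a=V_0\cup\dots\cup V_t,\qquad V_j\subseteq R^{(j)}.\tag{11}$$

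A union bound over $j$ gives, for every $S$,

$$P_a(S)\le\sum_{j=0}^{\ell}q_j(S)\qquad\text{for all }a\in Q_\ell.\tag{12}$$

*Step 2: Conflicting seeds cause double hits.* Let $E_1$ be the event that some $i\in S^*\cap R$ and $a\in Q_\ell$ satisfy $P_a(S^*\setminus\{i\})\ge\alpha/4$.

Split $S^*$ uniformly at random into $S_1$ and $S_2$. Given $i\in S_1$, the expectation of $P_a(S_2)$ is at least $P_a(S^*\setminus\{i\})/2$. So on $E_1$, inequality (12) shows that

$$\mathbf 1[S_1\cap R\neq\emptyset]\sum_{j\le\ell}q_j(S_2)$$

averages to at least $\alpha/16$ over the split. For each split and each $j$, Harris's inequality given $\mathcal F_j$ yields

$$\mathbb E\big[\mathbf 1[S_1\cap R\neq\emptyset]\,q_j(S_2)\big]=\mathbb E[q_j(S_1)q_j(S_2)]\le\Pr[z^*\ge2].$$

Hence $\langle E_1\rangle\le16(\ell+1)D/\alpha$.

*Step 3: Expected coverage stays low until the search meets $W$.* Put $\tilde X_j=X_j\mathbf 1[Q_j\cap W=\emptyset]$. Let $E_2$ be the event that $\tilde X_j>1/40$ for some $j\le\ell+1$.

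Given $\mathcal F_j$, we have $X_{j+1}=g(L_{j+1})$, where

$$g(L)=\mathbb E f\Big(y\big(Q_j\cup\{b: b\text{ has a live path to }L\text{ avoiding }Q_j\}\big)\Big).$$

This function is monotone and submodular. The marginal gain of a node $a\notin W$ is at most $f_a<2\alpha$. If $Q_j\cap W=\emptyset$, then $\tilde X_{j+1}\le g(L_{j+1}\setminus W)$, and the right side has mean at most $X_j$. Otherwise $\tilde X_{j+1}=0$. Submodular concentration therefore gives

$$\mathbb E\big[e^{t\tilde X_{j+1}/(2\alpha)}\mid\mathcal F_j\big]\le e^{(e^t-1)\tilde X_j/(2\alpha)}.$$

Since $e^{1/(j+2)}-1\le1/(j+1)$, the sequence $\exp\big(\tilde X_j/(2\alpha(j+1))\big)$ is a supermartingale. It starts at no more than $e$. The maximal inequality gives

$$\Pr[E_2]\le\exp\Big(1-\frac1{80\alpha(\ell+2)}\Big)=e\,n^{-4}.$$

This is at most $n^{-3}$ for $n\ge3$. For $n=2$, the event is impossible, since then $\tilde X_j\le\sum_{a\notin W}f_a<4\alpha$.

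*Step 4: Low expected coverage and a likely hit cause mismatch.* Let $E_3$ be the event that $X_j\le1/40$ and $Y_j>1/4$ for some $j$. At the first such $j$, the conditional probability that $R$ is cold and intersects $S^*$ is at least $1/4-3/40>1/8$. Hence $\langle E_3\rangle\le8M(y)$.

*Step 5: Anchors that $S^*$ rarely reaches cause mismatch.* Let $W_0=\{a\in W:P_a(S^*)<\alpha/2\}$, and let $t$ be the index of the first layer that meets $W$. Define

$$E_4=\{t\le\ell,\ \ L_t\cap W_0\ne\emptyset,\ \ Y_j\le1/4\text{ for all }j<t\},\qquad E_4'=E_4\cap\{Y_t\le3/4\}.$$

On $E_4$, let $a$ be the first node of $L_t\cap W_0$ in a fixed order of $U$.

We first show that $\Pr[E_4']\ge\Pr[E_4]/3$. If $t=0$, then $Y_0<\alpha/2$. For $t\ge1$, condition on $\mathcal F_{t-1}$ and on $a$ being the first node of $W_0$ in the next layer. This forces $a$ into that layer, forces some nodes out, and leaves the others independent. The quantity $Y_t$ increases with the layer, and adding $a$ raises it by at most $P_a(S^*)$. Its conditional mean is thus at most $Y_{t-1}+\alpha/2\le1/2$. Markov's inequality proves the claim.

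Now fix $\omega\in E_4'$. Reveal $R'_a$ together with all edges of $\omega'$ whose head lies in it. This determines the sets $V_j$ in (11).

Suppose that $R'_a\cap S^*=\emptyset$. Then every $\omega'$-path starting in $S^*$ avoids $R'_a$, so it uses only unrevealed edges. For each $j\le t$, the conditional probability that $R^{(j)}$ meets $S^*$ is therefore at most $Y_j\le3/4$. By (11) and the subadditivity of $f$,

$$\sum_{j\le\ell}\mathbb E_{\omega'}\big[f(y(R^{(j)}))\mathbf 1[R^{(j)}\cap S^*=\emptyset]\big]\ \ge\ \frac14\,\mathbb E_{\omega'}\big[f(y(R'_a))\mathbf 1[R'_a\cap S^*=\emptyset]\big].$$

The right side is at least $(f_a-P_a(S^*))/4\ge\alpha/8$. Unconditionally, each $R^{(j)}$ has the law of $R$. Averaging over $\omega$ gives $\langle E_4'\rangle\le8(\ell+1)M(y)/\alpha$. Hence $\langle E_4\rangle\le24(\ell+1)M(y)/\alpha$.

*Step 6: The labeling.* For $a\in W\setminus W_0$, at most one $i\in S^*$ satisfies $P_a(S^*\setminus\{i\})<\alpha/4$. Two such elements would give $P_a(S^*)<\alpha/2$. Let $\mathrm{label}(a)$ be this element if it exists, and choose all other labels arbitrarily.

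Consider a hot $R$ that meets $S^*$, has $L_{\ell+1}=\emptyset$, and lies in none of $E_1,\dots,E_4$.

- It has an anchor $a$. Otherwise $\tilde X_{\ell+1}=f(y(R))>1/3$, and $E_2$ occurs.
- Its anchor is outside $W_0$. Excluding $E_2$ and $E_3$ gives $Y_j\le1/4$ for all $j<t$, so an anchor in $W_0$ would cause $E_4$.
- It contains $\mathrm{label}(a)$. Excluding $E_1$ gives $P_a(S^*\setminus\{i\})<\alpha/4$ for each $i\in S^*\cap R$.

Such an $R$ is regular unless $a\in W\setminus W'$. For these nodes, $\Pr[\text{hot}\mid\text{root}=a]\le w_a<\alpha/2$. It follows that

$$\mathbb E\big[f(y(R))\mathbf 1[\text{cold}]\mid\text{root}=a\big]>\alpha/2>w_a.$$

Summing gives $\sum_{a\in W\setminus W'}w_a\le M(y)$.

Finally, cold sets that meet $S^*$ have mass at most $M(y)$. Hot sets that miss $S^*$ have mass at most $3M(y)$. Sets with $L_{\ell+1}\ne\emptyset$ have mass at most $n^{-2}$. Adding all these bounds proves the lemma. ∎

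**Proof of Lemma 6.** By (3) and Chernoff bounds, the following holds with probability at least $1-n^{-3}$: the sets $W,W'$ are valid, and $|\mathcal R_{i,a}|\in[sw_a/2,\,2sw_a]$ for both $i$ and all $a\in W'$.

We work on this event. Its complement changes the expected inequalities below by $O(n^{-2})$. On the event, $\hat w_a\ge\alpha/8$. Also, the weight of a sampled set in $\hat w_a\operatorname{avg}_a$ is at most five times its weight in $\langle\cdot\rangle_{\mathcal R}$.

Until Step 6, take $x^\circ=\mathbf 1_{S^*}$ and use the labeling of Lemma 5.

*Step 1: The empirical margin.* Lemma 1 and $\psi=\varphi+\gamma$ give

$$\langle\psi(z)-\psi(z^*)\rangle_{\mathcal R}\ge\Big\langle\gamma(z)-\gamma(z^*)+\frac{\Delta^2}{16}\Big\rangle_{\mathcal R}+\lambda\,\mathrm{Pen}(x)-\lambda\,\mathrm{Pen}(\mathbf 1_{S^*})-2n^{-2}.\tag{13}$$

Two regular sets in the same group share its label, so

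$$\mathrm{Pen}(\mathbf 1_{S^*})\le\langle z^*\ge2\rangle_{\mathcal R}+5\langle\text{irregular}\rangle_{\mathcal R}.\tag{14}$$

*Step 2: What the penalty controls.* For sets $R,R'$, write $z'=x(R')$ and

$$d(R,R')=\min\{1,\ x(R\triangle R')+|z-1|+|z'-1|\}.$$

We claim that

$$d(R,R')\le C\big(\tau(z)+\tau(z')+(1-x(R\cap R'))_+\big).$$

This is clear if $z>2$ or $z'>2$. Otherwise it follows from $x(R\triangle R')=z+z'-2x(R\cap R')$, from $(z-1)_+\le5\tau(z)$ and $(1-z)_+\le(1-x(R\cap R'))_+$, and from the same two bounds for $z'$.

Writing $\bar d_a=\operatorname{avg}_ad$, we conclude that

$$\sum_a\hat w_a\bar d_a\le C\,\mathrm{Pen}(x).\tag{15}$$

*Step 3: An encoding that uses the groups.* We apply Lemma 2 to $\mathcal R_1$ with $\chi=\psi$, conditionally on $W$, $W'$ and $\mathcal R_2$.

For each $a\in W'$, choose a prototype $T_a$ uniformly from $\mathcal R_{2,a}$, or take $T_a=\emptyset$ if that collection is empty. These choices use fresh randomness and do not affect $x$.

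A codeword consists of a grid vector $x'$ and a symbol $b_a\in\{0,1/u,\dots,2\}\cup\{\bot\}$ for each $a\in W'$. It represents

$$Z(R)=\begin{cases}x'(R)-x'(T_a)+b_a&\text{if $R$ is in group $a$ and }b_a\ne\bot,\\ x'(R)&\text{otherwise.}\end{cases}$$

Its length is the plain length of $x'$, plus $1$, plus $\ln(n(2u+1))$ for each $b_a\ne1$. These lengths are valid because $(1+1/n)^n\le e$. The code does not depend on $\mathcal R_1$.

To encode $x$, round it to $x'$ as before. If $x(T_a)>2$, set $b_a=\bot$. Otherwise round $x(T_a)$ independently and without bias to a neighboring grid point $b_a$. In the latter case, a set $R$ in group $a$ has

$$v(R)\le\frac{x(R\triangle T_a)+|x(T_a)-1|}{u}\le\frac{z+3}u.$$

So this is a $u$-encoding. In both cases, every $R$ in group $a$ satisfies

$$v(R)e^{-z/2}\le C\,d(R,T_a)/u,\qquad \Pr[b_a\ne1]\le u\,d(R,T_a).$$

Now average the inequality of Lemma 2 over the prototypes. The variance terms of grouped sets and the lengths of the symbols $b_a\neq1$ together cost at most

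$$C\Big(\frac1u+\frac{u\ln(nu)}{s\alpha}\Big)\sum_a\hat w_a\bar d_a\le\lambda\,\mathrm{Pen}(x),$$

by (3), (15) and the choice of $u$. The remaining length costs at most $C\eta r$.

An ungrouped set has $ve^{-z/2}\le Cf(z)/u$. If it meets $S^*$, it is irregular. Otherwise $|\Delta|=f(z)$, and (2) gives $f(z)\le C(\gamma(z)+\Delta^2)$.

*Step 4: Combining the bounds.* Repeat Step 3 with $\mathcal R_1$ and $\mathcal R_2$ exchanged, and average the two inequalities. Substitute (13) and (14). The terms $\lambda\,\mathrm{Pen}(x)$ cancel. Since $u\ge360\ln n$ and $u\ge C_0/\lambda$, we obtain

$$\begin{aligned}\langle\psi(z)-\psi(z^*)\rangle\ \ge\ &\tfrac1{32}\langle\gamma(z)+\Delta^2\rangle_{\mathcal R}-\langle\gamma(z^*)\rangle_{\mathcal R}\\&-C\lambda\big(\langle z^*\ge2\rangle_{\mathcal R}+\langle\text{irregular}\rangle_{\mathcal R}\big)-C(\eta r+n^{-2})-\Xi,\end{aligned}$$

where $\mathbb E\Xi\le C/s$. By (1), $\varphi(2)-\beta\ge1/10$. Therefore

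$$\langle\psi(z^*)-\gamma(z^*)\rangle=\langle\varphi(z^*)\rangle\ge\beta\,\mathrm{OPT}+D/10.$$

Taking expectations and applying Lemma 5 gives

$$\mathbb E\langle\psi(z)\rangle\ge\beta\,\mathrm{OPT}+\frac D{10}+\frac{\mathbb E\langle\gamma(z)+\Delta^2\rangle_{\mathcal R}}{32}-C\lambda K(M(y)+D)-C(\eta r+n^{-2}).\tag{16}$$

*Step 5: The margin bounds the new mismatch.* Use the plain code and put

$$h_Z=f(Z)\mathbf 1[z^*=0]+\mathbf 1[z^*\ge1,\ Z<2/3]\in[0,1].$$

Inequality (5) with $g_Z=-h_Z$ gives $\langle h_Z\rangle\le2\langle h_Z\rangle_{\mathcal R}+C\,\mathrm{len}(Z)/s+\Xi'$, where $\mathbb E\Xi'\le C/s$. We average this over the plain encoding of $x$.

For the left side, (6) gives $\mathbb Ef(Z)\ge f(z/2)\ge f(z)/2$. If $z<1/2$, Markov's inequality gives $\Pr[Z<2/3]\ge1/4$. Hence $\mathbb E_Z\langle h_Z\rangle\ge M(x)/4$.

For the right side, there are three cases.

- If $z^*=0$, then $\mathbb Eh_Z\le f(z)\le C(\gamma(z)+\Delta^2)$.
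- If $z^*\ge1$ and $z\le5/6$, then $h_Z\le1\le C\Delta^2$.
- If $z^*\ge1$ and $z>5/6$, then (6) with $t=-u/10$ gives $\mathbb Eh_Z\le e^{-u/120}\le n^{-3}$.

Consequently,

$$\mathbb EM(x)\le C\big(\mathbb E\langle\gamma(z)+\Delta^2\rangle_{\mathcal R}+\eta r+n^{-2}\big).$$

Substituting this into (16) produces the term $2c_1\mathbb EM(x)$ for an absolute constant $c_1$. Since $\lambda K=1/C_0$, a large $C_0$ ensures $C\lambda K\le\min\{c_1,1/10\}$. This proves the first assertion.

*Step 6: The regret.* Now let $x^\circ$ maximize $\langle\varphi(z^\circ)\rangle$ over $P$. By Lemma 1 and $\mathrm{Pen}(x)\ge0$, the hypothesis of Lemma 3 holds for $\mathcal R$ with $\xi=2n^{-2}+\lambda\,\mathrm{Pen}(x^\circ)$. Moreover,

$$\mathbb E\,\mathrm{Pen}(x^\circ)\le\langle f(z^\circ)\rangle+\langle\text{hot}\rangle\le4\,\mathrm{OPT}.$$

Lemma 3 then gives

$$\mathbb E\,\mathrm{Reg}(x)\le C(\lambda+1/u+\eta+n^{-2})\,\mathrm{OPT}.$$

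This is at most $c_0\mathrm{OPT}/2$ when $C_0$ is large and $n$ exceeds an absolute constant. The regret assertion of Lemma 6 thus needs this lower bound on $n$. Theorem 2 is unaffected, because its proof handles smaller $n$ by exhaustive search. ∎
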